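# Uniform FDR Control with Gaussian Knockoffs: Is Moments Matching Sufficient for Every Correlation-Based Statistic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gao, Lv and Xu proved that Gaussian knockoffs control the false discovery rate (FDR) asymptotically for three knockoff statistics, even when the features are not Gaussian. They attribute this to the statistics using only two sample moments. We ask whether the guarantee holds for the whole class of statistics computed from the sample correlation matrix. We consider independent, possibly skewed, sub-Gaussian features with a Gaussian component, and a response with an arbitrary linear part and an arbitrary bounded nonparametric part. With $n$ observations, $\log n\le p\le cn/\log^3n$ features and target level $q$, every such statistic has FDR at most $q\{1+C(p\log^3n/n)^{1/2}\}$. No sparsity, signal strength or continuity of the statistic is required. The range of $p$ is optimal up to logarithms: for skewed features, an explicit statistic has FDR tending to one once $p\ge Ln/\log n$, with $L$ a large constant. Control persists even where the law of the correlation matrix is asymptotically singular to every exchangeable law.

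## 1 Introduction

Model-X knockoffs (Candès et al., 2018) control the FDR by comparing each feature with a synthetic copy. A main attraction of the method is that its guarantee does not depend on the statistic used for the comparison. The guarantee does require features and copies to be exchangeable. In practice the copies are often drawn from the *Gaussian knockoffs generator*, which matches only means and covariances. Exchangeability is then lost, and FDR control can fail (Romano et al., 2020).

Fan, Gao, Lv and Xu (2025), hereafter FGLX, showed that this generator nevertheless controls the FDR asymptotically for statistics based on marginal correlation, least squares and the debiased Lasso. Their proofs use a moderate deviation theorem for each statistic and require a diverging number of strong signals. Their explanation is more general: the statistics see only two sample moments, so matching two moments should be enough. The same reasoning applies to the Lasso path, forward selection, best subset selection and Bayesian linear variable selection. This suggests a question.

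- Do Gaussian knockoffs control the FDR for *every* statistic computed from the sample correlation matrix, and up to what dimension?

We answer it for independent features, up to logarithmic factors. Theorem 2 gives uniform FDR control when $p\log^3n=o(n)$. Theorem 3 shows that uniform control fails at $p\asymp n/\log n$ for every skewed marginal in our class. It also fails at $p\asymp n$ for every non-Gaussian marginal in the class, however many Gaussian moments that marginal matches.

Earlier results do not cover this question. Barber et al. (2020) allow arbitrary statistics, but their bound involves a log-likelihood ratio that grows linearly in $n$ for a fixed non-Gaussian marginal. Fan, Gao and Lv (2023) need a close coupling with perfect knockoffs. Han and Shen (2023) prove universality for particular regularized estimators. The closest result that is uniform over functions of a Gram matrix is that of Bubeck and Ganguly (2018). For i.i.d. log-concave entries, they approximate its off-diagonal part in total variation by a Gaussian matrix when $p^3\log^2n=o(n)$.

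No improvement of such a global approximation could prove our theorem. For skewed features and $p\gg\sqrt n$, the correlation matrix is far in total variation from every exchangeable law (Proposition 1). We show instead that each *single* swap is nearly undetectable. The main step is to prove that the Gram matrix of the other columns reveals little about the third and higher tensor powers of any one row.

Section 2 sets up the problem and reduces FDR control to single swaps. Section 3 states the main results, and Section 4 discusses what remains open. The Supplementary Material contains the remaining proofs.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\bar\Phi$ for the standard normal tail. For two laws, or random elements with these laws, $P\approx_{\varepsilon,\delta}P'$ means that
$$P\varphi\le e^\varepsilon P'\varphi+\delta\quad\text{and}\quad P'\varphi\le e^\varepsilon P\varphi+\delta$$
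for all measurable $\varphi$ with values in $[0,1]$. This relation is preserved by measurable maps and by mixing. A chain of such relations with $\sum\varepsilon_i\le1$ relates its endpoints with parameters $(\sum\varepsilon_i,\,3\sum\delta_i)$.

## 2 A general framework

### 2.1 Model setting and correlation-based statistics

We observe $n\ge3$ i.i.d. copies of $(X,Y)$, where $X\in\mathbb R^p$. The features are divided into a relevant set $\mathcal H_1$ and a null set $\mathcal H_0$. Fix $\sigma\in(0,1]$ and $K\ge1$. We work under two conditions.

**(A1)** The features are $X_j=U_j+\sigma G_j$, with $\operatorname{Var}X_j=1$, and the noise is $\xi=U_0+\sigma G_0$. The variables $U_0,\dots,U_p,G_0,\dots,G_p$ are independent, each $G_j$ is standard normal, $\mathbb EU_j=0$, and $\|U_j\|_{\psi_2}\le K$.

**(A2)** The response is
$$Y=X^\top\beta+\mathcal F(X_{\mathcal H_1},U_{\mathcal H_1})+\xi,$$
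where $\beta_j=0$ for $j\in\mathcal H_0$ and $\mathcal F$ is measurable with $|\mathcal F|\le K$.

The marginals may differ from one another. There is no restriction on $\|\beta\|$ or $|\mathcal H_1|$.

As in Section 3.1 of FGLX, the Gaussian generator draws $\widehat X\sim N(0,I_p)$ independently of the data. Let $\mathbf X_j,\widehat{\mathbf X}_j,\mathbf Y\in\mathbb R^n$ be the data columns, and put $u_j=\mathbf X_j/\|\mathbf X_j\|$ and $\hat u_j=\widehat{\mathbf X}_j/\|\widehat{\mathbf X}_j\|$. Let $R$ be the Gram matrix of
$$\mathbf 1,\ u_1,\dots,u_p,\ \hat u_1,\dots,\hat u_p,\ \mathbf Y.$$
It determines all centered and uncentered sample correlations.

A statistic $W=(W_1,\dots,W_p)$ is *correlation-based* if it is a measurable function of $R$ with the flip-sign property: exchanging $u_j$ and $\hat u_j$ changes the sign of $W_j$ and leaves the other coordinates unchanged. This is the sufficiency property of Barber and Candès (2015), with an intercept allowed. It covers all the methods named in the Introduction when they are run on standardized columns, with tuning parameters that are fixed or are swap-invariant functions of $R$.

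The knockoff+ filter selects $\widehat{\mathcal S}=\{j:W_j\ge T\}$, where $\min\emptyset=\infty$ and
$$T=\min\Big\{t\in\{|W_1|,\dots,|W_p|\}\setminus\{0\}:\ \frac{1+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le q\Big\}.\tag{1}$$
Its FDR is $\mathbb E[|\widehat{\mathcal S}\cap\mathcal H_0|/(|\widehat{\mathcal S}|\vee1)]$.

### 2.2 FDR control from single swaps

Let $W^{(j)}$ be $W$ with the sign of $W_j$ reversed. The following is the leave-one-out argument of Barber et al. (2020), with an additive error.

**Theorem 1.** *If $W\approx_{\varepsilon,\delta}W^{(j)}$ for every $j\in\mathcal H_0$, then $\mathrm{FDR}\le q(e^\varepsilon+p\delta)$. If the $1$ in the numerator of (1) is dropped, as in FGLX, the same bound holds for $\mathbb E[|\widehat{\mathcal S}\cap\mathcal H_0|/(|\widehat{\mathcal S}|+1/q)]$.*

*Proof.* Let $T_j$ be the threshold computed with $W_j$ replaced by $|W_j|$, and put
$$\varphi_j(W)=\frac{\mathbf 1\{W_j\ge T_j\}}{1+\#\{k\in\mathcal H_0\setminus\{j\}:W_k\le-T_j\}}.$$
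When $W_j>0$ we have $T_j=T$. By the definition of $T$, either error ratio is therefore at most
$$q\,\frac{\#\{j\in\mathcal H_0:W_j\ge T\}}{1+\#\{j\in\mathcal H_0:W_j\le-T\}}=q\sum_{j\in\mathcal H_0}\varphi_j(W).$$
It suffices to show that $\sum_{j\in\mathcal H_0}\varphi_j(W^{(j)})\le1$.

The nonzero terms are indexed by $J=\{j\in\mathcal H_0:W_j\le-T_j\}$. Take $j,k\in J$ with $T_j\le T_k$. Both $W_j$ and $W_k$ are at most $-T_j$, so reversing either sign gives the same counts at level $T_j$. Hence $T_k=T_j$. Every nonzero term thus has denominator at least $|J|$. ∎

## 3 Correlation-based knockoff statistics

### 3.1 Uniform FDR control

Let $R^{(j)}$ be $R$ with $u_j$ and $\hat u_j$ exchanged, and define
$$\varepsilon_n=\Big\{\frac{(p\vee\log n)\log^3n}{n}\Big\}^{1/2}.$$

**Theorem 2.** *Assume (A1) and (A2). There are constants $c,C>0$, depending only on $\sigma$ and $K$, such that the following hold whenever $\varepsilon_n\le c$.*

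1. *For every $j\in\mathcal H_0$, $R\approx_{C\varepsilon_n,\,n^{-10}}R^{(j)}$.*
2. *For every $q\in(0,1)$ and every correlation-based statistic,*
$$\mathrm{FDR}\le q(1+C\varepsilon_n).$$

In particular, $\limsup_n\sup_W\mathrm{FDR}\le q$ when $p\log^3n=o(n)$. This includes the global null. For the threshold used by FGLX, Theorem 1 gives $\limsup_n\mathrm{FDR}\le q$ whenever the number of selections diverges in probability.

**Example 1.** Every standardized finite mixture of nondegenerate normal laws is an admissible marginal in (A1).

**Example 2.** Suppose the observed features $U_j$ are independent centered binary or genotype variables, and $Y=\mathcal F(U_{\mathcal H_1})+\xi$ with $\mathcal F$ bounded and $\xi$ Gaussian. The analyst can add Gaussian noise of any fixed positive variance to the features. After rescaling, Theorem 2 applies, even if $\mathcal F$ depends on half of the features in an arbitrary way.

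Here is the idea of the proof. We replace the entries of a null column by Gaussians one at a time, following Lindeberg's method (see Chatterjee, 2006). Two moments match, so the leading error at row $i$ is proportional to $n^{-3/2}v_i^{\otimes3}$, where $v_i$ holds the other entries of that row.

This tensor has norm of order $(p/n)^{3/2}$, and summing over rows would require $p\ll n^{1/3}$. However, the statistic sees $v_i$ only through a Gram matrix, so $v_i^{\otimes3}$ can be replaced by a conditional expectation. We show that this reduces its norm from $p^{3/2}$ to $p^{1/2}$. That conditioning on the latent vectors loses sharpness was also observed by Brennan et al. (2021), for masked Gaussian Wishart matrices.

### 3.2 Sharpness of the dimension condition

In this subsection the features are i.i.d. from a fixed law satisfying (A1), and $Y=\xi$, so every feature is null. Write $\kappa=\mathbb EX_1^3$.

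**Theorem 3.** *Fix $q\in(0,1)$. In each case below there is a constant $L$, depending only on $q$ and the law of $X_1$, such that some sequence of correlation-based statistics has $\mathrm{FDR}\to1$:*

1. *$\kappa\ne0$ and $p\ge Ln/\log n$;*
2. *$X_1$ is not Gaussian and $p\ge Ln$.*

The statistic in case 1 thresholds a sum of cubed sample correlations. For skewed features, the largest dimension allowing uniform control therefore lies between the orders $n/\log^3n$ and $n/\log n$.

Case 2 limits the recommendation of FGLX to match as many moments as the statistic uses. For any $m$, taking $U_j$ from a rescaled Gauss–Hermite quadrature rule gives a non-Gaussian law that satisfies (A1) and has the first $m$ Gaussian moments. All joint moments of $(X,\widehat X)$ up to order $m$ are then invariant under swaps, yet a correlation-based statistic fails.

The next result shows that Theorem 2 holds far beyond the range of approximate exchangeability.

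**Proposition 1.** *If $\kappa\ne0$ and $p/\sqrt n\to\infty$, then the total variation distance from the law of $R$ to the set of laws invariant under all swaps tends to one.*

### 3.3 The role of the conditions

For their particular statistics, FGLX allow discrete or dependent features and do not standardize the columns. A uniform theorem cannot simply drop any of these restrictions.

**Proposition 2.** *Fix $q\in(0,1)$, let $Y$ be independent of $X$, and let $n,p\to\infty$ at arbitrary rates. In each of the following settings, some feature law and flip-sign statistic give $\mathrm{FDR}\to1$:*

1. *the statistic is correlation-based and the features are i.i.d. Rademacher;*
2. *(A1) holds, but the statistic may also use the column norms;*
3. *the statistic is correlation-based and the marginals are as in (A1), but the features are only uncorrelated.*

## 4 Discussions

For smooth independent features, Gaussian knockoffs retain the freedom to choose any correlation-based statistic until $p$ is within a polylogarithmic factor of $n$. Beyond the proportional regime, guarantees for non-Gaussian features must use properties of the particular statistic, as those of FGLX do. Exact knockoffs for independent features can be obtained by permuting columns, so our results describe the robustness of the Gaussian generator and do not propose a new one.

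We have not determined the exact power of the logarithm in the threshold. Heavy tails and cross-validated tuning are not covered. It also remains to identify the forms of dependence that permit uniform control.

---

# Supplementary Material

We use the following standard facts. Their constants depend only on the relevant sub-Gaussian or sub-exponential norms.

**(F1) Hypercontractivity** (Janson, 1997, Chapter 5). If $f$ belongs to the Gaussian chaos of degree $k$ and $r\ge2$, then $\|f\|_{L^r}\le r^{k/2}\|f\|_{L^2}$. By Minkowski's inequality, this also holds for vector-valued $f$.

**(F2) Hermite identities.** Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^d$, and put $\mathcal K_k(y,y')=\sum_{|\alpha|=k}h_\alpha(y)h_\alpha(y')$. Let $g,g'$ be independent standard normal vectors, let $\langle\cdot,\cdot\rangle$ be bilinear, and let $0\le\lambda<1$. Then
$$\mathcal K_k(y,y')=\frac{\mathbb E\langle y+\mathrm ig,\,y'+\mathrm ig'\rangle^k}{k!},\qquad \sum_k\lambda^k\mathcal K_k(y,y)=\frac{e^{\lambda\|y\|^2/(1+\lambda)}}{(1-\lambda^2)^{d/2}}.$$
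The Hermite tensors $\mathrm{He}_k$ satisfy $e^{\langle y,g\rangle-\|y\|^2/2}=\sum_k\langle y^{\otimes k},\mathrm{He}_k(g)\rangle/k!$. For a symmetric tensor $\mathsf T$, $\mathbb E\langle\mathsf T,\mathrm{He}_k(g)\rangle^2=k!\,\|\mathsf T\|^2$.

**(F3) Hanson–Wright** (Rudelson and Vershynin, 2013). Suppose $x$ has independent centered sub-Gaussian entries of variance $s^2$, and $\Pi$ is an orthogonal projection of rank $k$. Then $|\|\Pi x\|^2-s^2k|\le C(\sqrt{kt}+t)$ with probability at least $1-2e^{-t}$.

**(F4) Smallest singular value** (Vershynin, 2012, Theorem 5.39). Suppose an $N\times k$ matrix has independent sub-Gaussian rows with second moment matrix $I_k$. With probability at least $1-2e^{-ct^2}$, its smallest singular value is at least $\sqrt N-C\sqrt k-t$.

**(F5) Bernstein's inequality.** A sum of at most $d$ independent centered sub-exponential variables has $L^m$ norm at most $C(\sqrt{md}+m)$.

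## A Proofs for Section 3.1

Constants in this section depend only on $\sigma$ and $K$. "With high probability" means with probability at least $1-Cn^{-20}$. Put
$$d=\max\{2p,\lceil20\log n\rceil\},\qquad r=\lceil40\log n\rceil,\qquad\tau=\sigma/2.$$
Taking $c$ small in Theorem 2 makes $n$ as large, and $r^2d/n$ as small, as we need.

### A.1 Reduction to one column

Fix $j\in\mathcal H_0$. Let $v\in\mathbb R^d$ list $X_{-j}$, then $\widehat X$, then $d-2p$ further independent standard normals, and finally $\zeta=\mathcal F+\xi$. Its first $d-1$ coordinates are independent, centered and sub-Gaussian. The last is sub-Gaussian and may depend on the others. Choose $C_0$ so that $\mathbb P(\|v\|^2>C_0d)\le e^{-d}$.

Write $\bar v=(1,v)$. Let $V$ be the $n\times(d+1)$ matrix with rows $\bar v_i$, and let $S=V^\top V$, which is invertible almost surely. The column $x=\mathbf X_j$ is independent of $V$. Since $\beta_j=0$, the response $\mathbf Y$ is a fixed linear combination of the columns of $V$. Thus $R$ is a function of $(S,V^\top x/\|x\|)$.

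Let $x^*\sim N(0,I_n)$ be independent of $V$. We will prove
$$(S,V^\top x/\|x\|)\ \approx_{C\varepsilon_n,\,Cn^{-19}}\ (S,V^\top x^*/\|x^*\|).\tag{A.1}$$

To handle $\mathcal F$, we use a splitting in the manner of Nummelin (1978). For $|f|\le K$, the density of $N(f,\sigma^2)$ is at least $\eta=2^{-1/2}e^{-K^2/\sigma^2}$ times that of $N(0,\sigma^2/2)$. This follows from $(y-f)^2\le2y^2+2f^2$.

The law of $v$ is therefore a mixture. In its component of weight $\eta$, the first $d-1$ coordinates keep their law, and $\zeta$ is independent of them and distributed as $U_0+\sigma G_0/\sqrt2$. Call a row drawn from this component *regular*. A regular row can be written as
$$v=v^0+\tau g,\tag{A.2}$$
where $g\sim N(0,I_d)$ is independent of $v^0$. The coordinates of $v^0$ are independent, centered and sub-Gaussian, with variances in $[\sigma^2/4,C]$.

### A.2 Conditional moments of one row

The proof of the next lemma expands a likelihood ratio in Hermite polynomials and computes norms from two independent copies, as in the low-degree method (Kunisky et al., 2019).

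**Lemma 1.** *Let $v$ have the law above, conditioned on $\|v\|^2\le C_0d$. Fix $c_1>0$, an integer $N\in[c_1n,n]$, and $a\in\mathbb R^N$ with $\|a\|^2\ge c_1n$. Let $H$ be an independent $N\times d$ standard Gaussian matrix, and let $\Gamma$ be the Gram matrix of the columns of*
$$\begin{pmatrix}a&\tau H\\1&v^\top\end{pmatrix}.$$
*With high probability,*
$$\big\|\mathbb E[\bar v^{\otimes k}\mid\Gamma]\big\|^2\le(Cd)^{k-2}\qquad\text{for all }k\ge3.$$
*The constants may also depend on $c_1$.*

*Proof.* The left side equals $\mathbb E[\langle\bar v,\bar v'\rangle^k\mid\Gamma]$, where $v'$ is a conditionally independent copy of $v$. Since $|\langle\bar v,\bar v'\rangle|\le Cd$, it suffices to treat $k=3$ and $k=4$.

**Step 1: the likelihood ratio.** Let $O$ be an independent Haar element of the group of orthogonal matrices fixing $(a,1)\in\mathbb R^{N+1}$. Put
$$Z=O\binom{H}{v^\top/\tau},\qquad\theta=Oe_{N+1}.$$
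The matrix $\Gamma$ is a function of $Z$. Given $\Gamma$ and $v$, the matrix $Z$ is uniform on an orbit determined by $\Gamma$. Hence conditioning on $Z$ or on $\Gamma$ gives the same law for $v$.

Let $\gamma$ be the standard Gaussian measure on $(N+1)\times d$ matrices. Given $v$ and $\theta$, the law of $Z$ is $\gamma$ conditioned on $Z^\top\theta=v/\tau$. The degree-$k$ Hermite component of the law of $Z$ given $v$ is therefore
$$L_{v,k}(Z)=\mathbb E_\theta\sum_{|\alpha|=k}h_\alpha(v/\tau)\,h_\alpha(Z^\top\theta).$$
Let $t=\langle\theta,\theta'\rangle$ for an independent copy $\theta'$. Then
$$\langle L_{v,k},L_{v',k}\rangle_{L^2(\gamma)}=\mathbb Et^k\cdot\mathcal K_k(v/\tau,v'/\tau).\tag{A.3}$$

We have $t=\omega+(1-\omega)t_0$, where $\omega=(1+\|a\|^2)^{-1}\le C/n$ and $t_0$ is a coordinate of a uniform unit vector in $\mathbb R^N$. Consequently,
$$\mathbb E|t|^k\le(Ck/n)^{k/2},\qquad|\mathbb Et^k|\le n^{-1/2}(Ck/n)^{k/2}\quad\text{for odd }k.\tag{A.4}$$
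The second bound follows from $|\mathbb Et^k|\le k\omega\,\mathbb E(\omega+|t_0|)^{k-1}$, which holds for odd $k$ because $t_0$ is symmetric.

**Step 2: high degrees.** We have $1-|t|\ge(1-t_0^2)/4$. Since $t_0^2$ has a Beta$(1/2,(N-1)/2)$ law,
$$\mathbb E(1-t_0^2)^{-d}=\prod_{l=1}^d\frac{N-2l}{N-1-2l}\le2^d.$$
Let $k_1=C_1d$ for a large integer $C_1$. As $d/n$ is small, (A.4) gives $\mathbb E|t|^{k_1}\le e^{-k_1}$. Apply (F2) with $\lambda=|t|^{1/2}$, and then Cauchy–Schwarz:
$$\sum_{k>k_1}\|L_{v,k}\|_{L^2(\gamma)}^2\le e^{Cd}\,\mathbb E\big[|t|^{k_1/2}(1-|t|)^{-d/2}\big]\le e^{C'd-k_1/2}.\tag{A.5}$$
Here $C'$ does not depend on $C_1$.

In particular $L_v=\sum_kL_{v,k}$ lies in $L^2(\gamma)$. It is the density of $Z$ given $v$, since the two measures have the same polynomial moments and finite exponential moments. Define
$$J_\ell(Z)=\mathbb E_v[\bar v^{\otimes\ell}L_v(Z)],\qquad\ell\in\{0,3,4\}.$$
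Then $Z$ has density $J_0$, and $\mathbb E[\bar v^{\otimes\ell}\mid Z]=J_\ell/J_0$. Let $J_{\ell,k}$ be the degree-$k$ component of $J_\ell$. By (A.5), we can fix $C_1$ so that
$$\Big\|\sum_{k>k_1}J_{\ell,k}\Big\|_{L^2(\gamma)}\le e^{-d}.\tag{A.6}$$

**Step 3: low degrees.** Now take $v,v'$ to be independent copies, and put
$$A=\langle\bar v,\bar v'\rangle,\qquad B=\langle v/\tau+\mathrm ig,\ v'/\tau+\mathrm ig'\rangle.$$
By (A.3) and (F2),
$$\|J_{\ell,k}\|_{L^2(\gamma)}^2=\mathbb Et^k\cdot\mathbb E[A^\ell B^k]/k!.\tag{A.7}$$
For $k\le k_1$ and $m=\ell+k\ge1$, we claim that
$$|\mathbb EA^\ell B^k|\le(Cmd)^{m/2},\qquad|\mathbb EA^\ell B^k|\le d^{-1/2}(Cmd)^{m/2}\quad\text{for odd }m\ge3.\tag{A.8}$$

First omit the conditioning on $\|v\|$ and $\|v'\|$. Write $A=A_0+A_1$ and $B=B_0+B_1$, where $A_0$ and $B_0$ are the sums over the first $d-1$ coordinates of $v$. The remainders $A_1$ and $B_1$ are sub-exponential. Since $m\le Cd$, (F5) bounds the $L^{2m}$ norms of $A,B,A_0,B_0$ by $C\sqrt{md}$. This proves the first claim. Hölder's inequality also gives
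$$\mathbb E|A^\ell B^k-A_0^\ell B_0^k|\le Cm^2(Cmd)^{(m-1)/2},$$
which is within the second bound.

Now let $m=2h+1$, and expand $\mathbb EA_0^\ell B_0^k$ over coordinate indices. By independence and centering, a term vanishes unless each of its indices occurs at least twice. A surviving term thus has $b\le h$ distinct indices.

For given indices with multiplicities $m_1,\dots,m_b$, there are $m!/\prod m_i!$ terms, each of modulus at most $C^m\prod m_i!$. There are at most $2^m$ choices of multiplicities. Using $h\le Cd$, we obtain
$$|\mathbb EA_0^\ell B_0^k|\le C^mm!\sum_{b\le h}\frac{d^b}{b!}\le C^mm!\,(Cd/h)^h\le d^{-1/2}(Cmd)^{m/2}.$$

The conditioning removes an event of probability at most $2e^{-d}$. By Cauchy–Schwarz, that event contributes at most $Ce^{-d/2}(Cmd)^{m/2}$, and renormalizing costs a factor of at most $2$. This proves (A.8).

Put $D_0=1$, $D_3=\sqrt d$ and $D_4=d$. Combining (A.4), (A.7) and (A.8) yields
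$$\|J_{\ell,k}\|_{L^2(\gamma)}\le CD_\ell\,(Cd/n)^{k/4}.$$
For $\ell=3$, the extra factor $d^{-1/2}$ in the squared norm comes from (A.8) when $k$ is even and from (A.4) when $k$ is odd.

**Step 4: tails.** Since $J_{0,0}=1$ and $r^2d/n$ is small, (F1) gives
$$\Big\|\sum_{k\le k_1}J_{\ell,k}\Big\|_{L^r(\gamma)}\le CD_\ell,\qquad\Big\|\sum_{k\le k_1}J_{0,k}-1\Big\|_{L^r(\gamma)}\le\frac1{20}.$$
Apply Markov's inequality to these bounds and to (A.6). Outside a set of $\gamma$-measure $C(e^{-r}+e^{-2d})\le Cn^{-40}$, we have $J_0\ge1/2$, $\|J_3\|\le C\sqrt d$ and $\|J_4\|\le Cd$. Because $\|J_0\|_{L^2(\gamma)}\le2$, that set has probability at most $Cn^{-20}$ under the law of $Z$. ∎

### A.3 Replacing the entries of the column

Let $z=S^{-1/2}V^\top x$ and $z^*=S^{-1/2}V^\top x^*$.

**Lemma 2.** $(S,z)\approx_{C\varepsilon_n,\,Cn^{-19}}(S,z^*)$.

*Proof.* Write $x=b+\tau g_0$ and $x^*=b^*+\tau g_0$, with $b,b^*,g_0,V$ independent and $g_0$ standard normal. Each of $b$ and $b^*$ has i.i.d. centered sub-Gaussian entries of variance $1-\tau^2$. The vector $g=S^{-1/2}V^\top g_0$ is standard normal and independent of $(V,b,b^*)$.

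Let $b^{[i]}=(b_1^*,\dots,b_i^*,b_{i+1},\dots,b_n)$, and let $P_i$ be the law of $(S,\,S^{-1/2}V^\top b^{[i]}+\tau g)$. By chaining, it suffices to show that, for $0\le\varphi\le1$,
$$|P_{i-1}\varphi-P_i\varphi|\le\frac{C\varepsilon_n}{n}P_i\varphi+Cn^{-20}.\tag{A.9}$$
Fix $i$. We may condition $v_i$ on $\|v_i\|^2\le C_0d$, since this changes both laws by at most $e^{-d}\le n^{-20}$ in total variation. Let $b^\circ$ be $b^{[i]}$ with its $i$th entry set to zero.

**Step 1: isolating row $i$.** Let $I$ be the set of regular rows other than $i$. With high probability $|I|\ge\eta n/2$. By (A.2), the nonconstant part of these rows is $V^0+\tau G$, where $G$ is a standard Gaussian matrix.

Let the columns of $E$ be an orthonormal basis of the subspace of $\mathbb R^I$ orthogonal to $b_I^\circ$ and to the columns of $V^0$. Its dimension is $N\ge|I|-d-1$. Put $a=E^\top\mathbf 1$ and $H=E^\top G$.

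Let $\mathcal R$ be generated by $I$, $V^0$, $b^\circ$, $G-EE^\top G$, and the rows outside $I\cup\{i\}$. Given $\mathcal R$, the matrix $H$ is standard Gaussian and independent of $v_i$, whose law is unchanged. Let $\Gamma$ be the matrix of Lemma 1 formed from $a$, $H$ and $v_i$. Splitting the rows in $I$ along the range of $E$ and its complement shows that $S-\Gamma$ and $V^\top b^\circ$ are $\mathcal R$-measurable.

After rescaling columns by bounded factors, (F4) applies to $[\mathbf 1,V^0,b_I^\circ]$ and to $[\mathbf 1,V^0+\tau G]$. With high probability both have smallest singular value at least $c\sqrt n$. The first bound gives $\|a\|\ge c\sqrt n$, because $\|a\|$ is the distance from $\mathbf 1$ to the span of the other columns. The second gives $\lambda_{\min}(S)\ge cn$.

Put $\mathsf T_k=\mathbb E[\bar v_i^{\otimes k}\mid\mathcal R,\Gamma]$. By Lemma 1, the event
$$\mathcal E=\big\{\lambda_{\min}(S)\ge cn,\ \ \|\mathsf T_k\|^2\le(Cd)^{k-2}\text{ for all }k\ge3\big\}$$
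has high probability. It is determined by $(\mathcal R,\Gamma)$, as are $S$ and $w=S^{-1/2}V^\top b^\circ$.

**Step 2: the replacement.** Put
$$y=S^{-1/2}\bar v_i/\tau,\qquad\varphi^\circ=\varphi(S,w+\tau g),\qquad\Lambda(s)=e^{s\langle y,g\rangle-s^2\|y\|^2/2}.$$
Shifting $g$ gives $P_{i-1}\varphi=\mathbb E[\varphi^\circ\Lambda(b_i)]$ and $P_i\varphi=\mathbb E[\varphi^\circ\Lambda(b_i^*)]$. The complement of $\mathcal E$ contributes at most $\mathbb P(\mathcal E^c)$ to each, since $\mathbb E_g\Lambda(s)=1$.

Let $\Delta_k=\mathbb Eb_i^k-\mathbb E(b_i^*)^k$, which vanishes for $k\le2$. The $k$th absolute moments of $b_i$ and $b_i^*$ are at most $C^k\sqrt{k!}$, and $\|y\|^2\le Cd/n$ on $\mathcal E$. The Hermite series in (F2) can therefore be averaged term by term in $L^2(g)$. Averaging over $b_i$ and $b_i^*$, and then over $v_i$ given $(\mathcal R,\Gamma)$, gives
$$P_{i-1}\varphi-P_i\varphi=\mathbb E[\mathbf 1_{\mathcal E}\,\varphi^\circ\,\Psi]+O(n^{-20}),$$
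where
$$\Psi=\sum_{k\ge3}\frac{\Delta_k}{\tau^kk!}\big\langle(S^{-1/2})^{\otimes k}\mathsf T_k,\ \mathrm{He}_k(g)\big\rangle.$$

On $\mathcal E$, (F1) and (F2) give
$$\|\Psi\|_{L^r(g)}\le\sum_{k\ge3}(Cr/n)^{k/2}d^{(k-2)/2}\le\frac{Cr^{3/2}d^{1/2}}{n^{3/2}}\le\frac{C\varepsilon_n}n.$$
Splitting according to whether $|\Psi|$ exceeds $e$ times this bound, we get
$$|P_{i-1}\varphi-P_i\varphi|\le\frac{C\varepsilon_n}n\,\mathbb E\varphi^\circ+Cn^{-20}.$$

Finally, with high probability $|b_i^*|\le C\sqrt{\log n}$, $\|y\|\le C\sqrt{d/n}$ and $|\langle y,g\rangle|\le C\|y\|\sqrt{\log n}$. These bounds imply $\Lambda(b_i^*)\ge1/2$. Hence $\mathbb E\varphi^\circ\le2P_i\varphi+Cn^{-20}$, and (A.9) follows. ∎

### A.4 Standardization

Let $\Pi$ be the orthogonal projection onto the column space of $V$, and put $\rho^2=\|x-\Pi x\|^2/(n-d-1)$.

**Lemma 3.** *$(S,z/\rho)\approx_{C\varepsilon_n,\,Cn^{-20}}(S,z)$. The same holds with $x^*$ in place of $x$.*

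*Proof.* Write $x=b+\tau g_0$ as before. Given $V$, the vectors $\Pi g_0$ and $g_0-\Pi g_0$ are independent. So, given $(V,b,\rho)$, we have $z\sim N(w,\tau^2I)$ with $w=S^{-1/2}V^\top b$. By (F3), with high probability
$$|\rho-1|\le C\sqrt{\log n/n},\qquad\|w\|^2\le Cd.$$

Fix such $(V,b,\rho)$. At the point $w+\tau g$, the log-density ratio of $z/\rho$ to $z$ is
$$(d+1)\log\rho-\frac{\rho^2-1}2\|g\|^2-\frac{\rho(\rho-1)}\tau\langle w,g\rangle-\frac{(\rho-1)^2}{2\tau^2}\|w\|^2.$$
For standard normal $g$, both $|\|g\|^2-d-1|$ and $|\langle w,g\rangle|$ are at most $C\sqrt{d\log n}$ with high probability. The log-ratio is then
$$O\big(d(\rho-1)^2+|\rho-1|\sqrt{d\log n}\big)=O(\varepsilon_n).$$
Under the law of $z/\rho$, the same calculation applies with $(\rho,w,\tau)$ replaced by $(1/\rho,w/\rho,\tau/\rho)$. Averaging over $(V,b,\rho)$ proves the claim. The argument for $x^*$ is identical. ∎

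### A.5 Proof of Theorem 2

We have
$$\frac{V^\top x}{\|x\|}=\frac{S^{1/2}(z/\rho)}{(n-d-1+\|z/\rho\|^2)^{1/2}},$$
and likewise for $x^*$. Lemmas 2 and 3 therefore prove (A.1).

Let $R_*$ be $R$ with $\mathbf X_j$ replaced by $x^*$. The columns $x^*$ and $\widehat{\mathbf X}_j$ are i.i.d. and independent of all other columns, including $\mathbf Y$. Thus $R_*$ and $R_*^{(j)}$ have the same law. By (A.1), $R$ is close to $R_*$ and $R^{(j)}$ is close to $R_*^{(j)}$. Chaining these relations proves part 1.

By the flip-sign property, $W\approx_{C\varepsilon_n,\,n^{-10}}W^{(j)}$ for every null $j$. Part 2 follows from Theorem 1, since $pn^{-10}\le\varepsilon_n$. ∎

## B Proofs for Section 3.2

Constants in this section may depend on the law of $X_1$.

### B.1 Cubed correlations

For unit vectors, put $\psi(u,u')=(\sqrt n\langle u,u'\rangle)^3$. Let $x$ be a feature column or a knockoff column, and let $\kappa_x\in\{\kappa,0\}$ be the third moment of its entries. For a deterministic unit vector $u$, we claim that
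$$\mathbb E\,\psi(u,x/\|x\|)=\kappa_x\sum_iu_i^3+O\Big(\frac{1+|\mathbf 1^\top u|}n\Big).\tag{B.1}$$

To see this, let $\Delta=\|x\|^2/n-1$, so that $\psi=\langle u,x\rangle^3(1+\Delta)^{-3/2}$. The event $\Delta<-1/2$ has exponentially small probability, and $|\psi|\le n^{3/2}$ always. Off that event, $(1+\Delta)^{-3/2}=1-3\Delta/2+O(\Delta^2)$. In each fixed $L^s$, we have $\langle u,x\rangle=O(1)$ and $\Delta=O(n^{-1/2})$. Direct expansion gives
$$\mathbb E\langle u,x\rangle^3=\kappa_x\sum_iu_i^3,\qquad\mathbb E[\langle u,x\rangle^3\Delta]=\frac{3\kappa_x\mathbf 1^\top u+O(1)}n,$$
which proves (B.1).

The same estimates show that $\psi-\langle u,x\rangle^3=O(n^{-1/2})$ in each fixed $L^s$. The joint cumulants of $(\langle u,x\rangle,\langle u',x\rangle)$ of orders three to six are $O(\|u\|_\infty+\|u'\|_\infty)$. Hence the covariance matrix of $\psi(u,x/\|x\|)$ and $\psi(u',x/\|x\|)$ is
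$$15I_2+O\big(\|u\|_\infty+\|u'\|_\infty+|\langle u,u'\rangle|\big).\tag{B.2}$$

For $m\le p/2$, define
$$\mathcal A(u)=\frac1{\sqrt{30m}}\sum_{k=m+1}^{2m}\{\psi(u,u_k)+\psi(u,\hat u_k)\},\qquad\mu=\kappa^2\sqrt{\frac m{30n}}.$$
The function $\mathcal A$ is unchanged by swaps.

### B.2 Proof of Theorem 3: skewed case

Take $m=\lfloor Ln/(2\log n)\rfloor$ and $t=\frac12\sqrt{\log n}$. Define the correlation-based statistic
$$W_j=\mathbf 1\{\mathcal A(u_j)>t\}-\mathbf 1\{\mathcal A(\hat u_j)>t\}\quad(j\le m),\qquad W_j=0\quad(j>m).$$

Take any two distinct vectors $u,u'$ among the $u_j,\hat u_j$ with $j\le m$. Let $\kappa_u$ be $\kappa$ for a feature and $0$ for a knockoff. By Markov's inequality with high moments, with probability $1-O(1/n)$ both vectors satisfy
$$\|u\|_\infty\vee|\langle u,u'\rangle|\le n^{-0.45},\qquad|\mathbf 1^\top u|\le n^{0.05},\qquad\Big|\sum_iu_i^3-\frac{\kappa_u}{\sqrt n}\Big|\le n^{-0.95}.$$

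Given $u$ and $u'$, the pair $(\mathcal A(u),\mathcal A(u'))$ is a normalized sum of $m$ i.i.d. vectors with bounded third moments. By (B.2), its covariance is $I_2+O(n^{-0.45})$. By (B.1), each mean is $\mu$ for a feature and $0$ for a knockoff, up to $O(n^{-0.45})$.

The multivariate Berry–Esseen theorem (Götze, 1991) approximates the probability of any convex set by its Gaussian counterpart with error $O(m^{-1/2})$. The unconditional marginal and joint tail probabilities are therefore within $O(n^{-1/3})$ of those of independent unit-variance normals with these means.

Let $N_+=\#\{j\le m:\mathcal A(u_j)>t\}$ and $N_-=\#\{j\le m:\mathcal A(\hat u_j)>t\}$. Each has variance $O(m+m^2n^{-1/3})$, while $\bar\Phi(t)=n^{-1/8+o(1)}$. Chebyshev's inequality gives
$$N_+=(1+o_P(1))\,m\bar\Phi(t-\mu),\qquad N_-=(1+o_P(1))\,m\bar\Phi(t).$$
Thus $N_-\to\infty$ and $N_+/N_-\to\exp(\kappa^2\sqrt{L/240})$ in probability. Choose $L$ so that this limit exceeds $1+2/q$.

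At least $N_+-N_-$ statistics equal $1$, and at most $N_-$ equal $-1$. With probability tending to one, $T=1$ and the selected set is nonempty. Every selection is false. ∎

### B.3 Proof of Theorem 3: general case

Since $X_1$ is not Gaussian, there is a $1$-Lipschitz function $\phi$ with $|\phi|\le1$, $\mathbb E\phi(\widehat X_1)=0$ and $\mathbb E\phi(X_1)=4b>0$. Put
$$a(u)=n^{-1}\sum_i\phi(\sqrt n\,u_i).$$
This function is $1$-Lipschitz. By the law of large numbers, $a(u_j)\to4b$ and $a(\hat u_j)\to0$ in $L^1$.

The matrix $R$ determines the vectors $(u_j,\hat u_j)_{j\le p}$ up to a common orthogonal transformation $O$. Among these configurations choose one maximizing $\sum_j\{a(Ou_j)+a(O\hat u_j)\}$, and put
$$W_j=\mathbf 1\{a(Ou_j)\ge b\}-\mathbf 1\{a(O\hat u_j)\ge b\}.$$
To make the choice respect swaps, first order each pair by its inner products with $\mathbf 1$. Select a maximizer measurably from the reordered matrix, and then undo the ordering. If some pair is tied, which has probability zero, put $W=0$. This defines a correlation-based statistic.

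Let $\delta=qb^2/12$. On a product of unit spheres in $\mathbb R^n$, a $1$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-(n-2)s^2/2}$ (Ledoux, 2001). For fixed $O$, the function $p^{-1}\sum_j|a(O\hat u_j)|$ is $p^{-1/2}$-Lipschitz and has mean $o(1)$.

The orthogonal group has a $\delta$-net in operator norm of size at most $(3/\delta)^{n^2}$. If $p\ge Ln$ with $L$ large, a union bound shows that, with probability tending to one,
$$\sup_O\,p^{-1}\sum_j|a(O\hat u_j)|\le3\delta.$$

Comparing the maximizer with $O=I$ gives $p^{-1}\sum_ja(Ou_j)\ge4b-6\delta-o_P(1)$. This is at least $3b$ with probability tending to one. Then at least $2bp$ indices have $a(Ou_j)\ge b$, whereas at most $3\delta p/b=qbp/4$ have $a(O\hat u_j)\ge b$.

So at least $bp$ statistics equal $1$ and at most $qbp/4$ equal $-1$. For large $p$ the filter makes a selection, and every selection is false. ∎

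### B.4 Proof of Proposition 1

Take $m=\min\{\lfloor p/2\rfloor,n\}$. Put $W_j=\mathcal A(u_j)-\mathcal A(\hat u_j)$ for $j\le m$, and $W_j=0$ otherwise.

Terms involving a knockoff column have mean zero by symmetry. By (B.1), $\mathbb E\psi(u_j,u_k)=(\kappa^2+o(1))/\sqrt n$. Hence $\mathbb E\sum_jW_j=(1+o(1))m\mu$.

The quantity $\sqrt{30m}\sum_jW_j$ is a double sum over two independent samples of $m$ feature–knockoff pairs. Its kernel has bounded second moment. By (B.1), the conditional mean of the kernel given either argument has second moment $O(1/n)$. Therefore
$$\operatorname{Var}\sum_jW_j=O(m+m^2/n)=O(m),\qquad\mathbb E\|W\|^2=O(m).$$
Since $\sqrt m\,\mu\asymp m/\sqrt n\to\infty$, we have $\mathbb P(\sum_jW_j>\lambda\|W\|)\to1$ for every fixed $\lambda>0$.

Under any law of $R$ invariant under all swaps, the nonzero $W_j$ have independent fair signs given their magnitudes. By Hoeffding's inequality, the same event then has probability at most $e^{-\lambda^2/2}$. Letting $\lambda\to\infty$ completes the proof. ∎

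## C Proofs for Section 3.3

*Proof of Proposition 2.* In setting 1, take
$$W_j=\mathbf 1\{\sqrt n\,\mathbf 1^\top u_j\in\mathbb Z\}-\mathbf 1\{\sqrt n\,\mathbf 1^\top\hat u_j\in\mathbb Z\}.$$
All these statistics equal $1$ almost surely, so the FDR is one once $p\ge1/q$.

For the other settings, let $B$ be a unit-variance mixture of two centered normals with distinct positive variances. Then $\nu^2=(\mathbb EB^4-1)/2>1$.

In setting 2, let the features be independent copies of $B$. Take $W_j$ to be $\mathbf 1\{|\|\mathbf X_j\|^2-n|>t\sqrt{2n}\}$ minus the same indicator for $\widehat{\mathbf X}_j$. The two events have limiting probabilities $2\bar\Phi(t/\nu)$ and $2\bar\Phi(t)$.

In setting 3, use independent pairs
$$(X_{2l-1},X_{2l})=(B_l+B_l',\,B_l-B_l')/\sqrt2,$$
where $B_l,B_l'$ are independent copies of $B$. These features are uncorrelated. The variable $\sqrt n\langle u_{2l-1},u_{2l}\rangle$ converges in law to $N(0,\nu^2)$. If either column is replaced by its knockoff, the limit is $N(0,1)$. Take $W_{2l-1}$ to be
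$$\mathbf 1\big\{\sqrt n\max(|\langle u_{2l-1},u_{2l}\rangle|,\,|\langle u_{2l-1},\hat u_{2l}\rangle|)>t\big\}$$
minus the same indicator with $\hat u_{2l-1}$ in place of $u_{2l-1}$. Set all other statistics to zero.

In settings 2 and 3, the nontrivial statistics are i.i.d. with values in $\{-1,0,1\}$, and
$$\limsup_n\mathbb P(W_j=-1)\le4\bar\Phi(t),\qquad\liminf_n\mathbb P(W_j=1)\ge2\bar\Phi(t/\nu)-4\bar\Phi(t).$$
Since $\nu>1$, we can fix $t$ so that the first bound is less than $q/2$ times the second. By the law of large numbers, the filter makes a selection with probability tending to one. Every selection is false. ∎
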